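# An Elementary Proof of the Decomposition of Generalisation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Rohwer measure the error of an estimate by its posterior expected $\delta$-divergence from the true distribution. Their main theorem says that the ideal estimate is an average over the posterior, that the best estimate within a model is a projection of this average, and that the error splits accordingly into three terms.

We give a short proof for all $\delta\in[0,1]$ and arbitrary sample spaces, allowing vanishing densities and infinite errors. It has two steps: (1) writing the divergence as an integral over thresholds reduces the averaging theorem to the identity $u=(u-v)_++\min(u,v)$; (2) applying the averaging theorem to a distribution on two points gives the projection theorem.

The divergence is never differentiated, and the signed cross term on which the usual proofs rest never appears. The analytic tools are Tonelli's theorem and Fatou's lemma.

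# 1 Introduction

A learning rule receives data $z$ drawn from an unknown distribution $p$ and returns an estimate $q$. Once a prior is fixed, what is known about $p$ is described by the posterior, whose expectation we denote by $\langle\cdot\rangle_z$. Zhu and Rohwer [ZR95] proposed to judge the estimate by

$$E_\delta(q|z):=\langle D_\delta(p,q)\rangle_z, \tag{1.1}$$

where $D_\delta$ is the $\delta$-divergence of information geometry [Ama85], extended to positive measures of finite mass.

Which estimate is best, and how much is lost by using another? Their answer is given in Theorem 6.2, Corollary 6.3 and Theorem 7.1 of [ZR95]. The best positive measure is the power mean $\widehat p=\langle p^\delta\rangle_z^{1/\delta}$. If the model $\mathcal Q$ is a $(1-\delta)$-convex submanifold and $\widehat q$ is its best member, then for every $q\in\mathcal Q$,

$$E_\delta(q|z)=E_\delta(\widehat p|z)+D_\delta(\widehat p,q)=E_\delta(\widehat p|z)+D_\delta(\widehat p,\widehat q)+D_\delta(\widehat q,q). \tag{1.2}$$

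In [ZR95] the first equality is obtained by a calculation for $0<\delta<1$. The second rests on Amari's Pythagorean theorem, and the geometry required for it is constructed there for finite sample spaces.

The shortest later proofs known to us treat $D_\delta$ as a Bregman divergence [Ama09]. They expand it by a law of cosines and remove the resulting cross term twice, first by averaging and then by differentiating at the optimum. On a general sample space both operations need justification, and the Kullback-Leibler cases $\delta\in\{0,1\}$ need separate treatment.

The thesis of this paper is that (1.2) follows from a single identity between non-negative quantities, used twice. The complete proof consists of Lemma 2.1, Theorem 3.1 and Theorem 4.1, and it assumes no result from information geometry or convex analysis.

Two ideas are borrowed. The representation of a loss as an integral over thresholds comes from the theory of forecasting [Sch89, EGJK16]. The passage from a two-point identity to a projection theorem comes from the work of Topsøe [Top79] and Csiszár [Csi75] on the Kullback-Leibler divergence. We return to these sources, and compare the proofs, in §5.

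# 2 Information Divergence — Basic Concepts

Let $Z$ be a sample space with a $\sigma$-finite base measure, which is left implicit in integrals over $Z$. Measures are identified with their densities. Denote by $\widetilde{\mathcal P}$ the set of non-negative densities of finite mass, and by $\mathcal P$ those of mass one.

The $\delta$-divergence is $D_\delta(p,q):=\int d_\delta(p,q)$, where for numbers $a,b\ge0$,

$$d_\delta(a,b):=\frac{\delta a+(1-\delta)b-a^\delta b^{1-\delta}}{\delta(1-\delta)},\qquad 0<\delta<1, \tag{2.1}$$

$$d_1(a,b):=d_0(b,a):=b-a+a\log\frac ab. \tag{2.2}$$

As usual, $d_1(0,b)=b$, and $d_1(a,0)=\infty$ for $a>0$. The definition is symmetric in the sense that

$$D_\delta(p,q)=D_{1-\delta}(q,p). \tag{2.3}$$

All values of $\delta$ can be handled together by means of the function

$$\ell(u):=\begin{cases}(u^\delta-1)/\delta,&\delta>0,\\ \log u,&\delta=0,\end{cases} \tag{2.4}$$

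where $\log0=-\infty$. It has the sign of $u-1$. We write $x_\pm:=\max(\pm x,0)$.

**Lemma 2.1 (Threshold representation)** *For $\delta\in[0,1]$ and $a,b\ge0$,*

$$d_\delta(a,b)=\int_0^b\ell(a/s)_-\,ds+\int_b^\infty\ell(a/s)_+\,ds. \tag{2.5}$$

*In particular $D_\delta(p,q)\ge0$, with equality if and only if $p=q$.*

***Proof:*** Since $\ell(a/s)$ has the sign of $a-s$, the right hand side equals $\int_b^a\ell(a/s)\,ds$, and it is positive unless $a=b$. For $0<\delta<1$ this integral is

$$\frac{a-a^\delta b^{1-\delta}}{\delta(1-\delta)}-\frac{a-b}{\delta},$$

which is (2.1). For $\delta=1$ and $\delta=0$, the primitives $a\log s-s$ and $s\log(a/s)+s$ give (2.2). When $\delta=0$ and $a=0<b$, both sides are infinite. □

The formula has a simple reading. An estimate $b$ answers the question "is $a$ above $s$?" for every threshold $s$, and it pays $|\ell(a/s)|$ for each wrong answer.

Now let $p$ be a random element of $\widetilde{\mathcal P}$, given by a jointly measurable density. Its *$\delta$-average* $\widehat p$ is defined at each point of $Z$ by $\widehat p^{\,\delta}:=\langle p^\delta\rangle$, or by $\log\widehat p:=\langle\log p\rangle\in[-\infty,\infty)$ when $\delta=0$. Since $\ell(p/s)$ is an affine function of $p^\delta$, or of $\log p$, the definition says that

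$$\langle\ell(p/s)\rangle=\ell(\widehat p/s),\qquad\forall s>0. \tag{2.6}$$

We assume throughout that $\widehat p$ exists in $\widetilde{\mathcal P}$, as is needed to state (1.2). This is automatic if the expected mass of $p$ is finite, because $\widehat p\le\langle p\rangle$ by Jensen's inequality. It therefore holds for every distribution on $\mathcal P$, and for every distribution on two points of $\widetilde{\mathcal P}$.

# 3 Optimal Estimates among All Positive Measures

At a single threshold there are only two answers. The smaller of their expected costs must be paid in any case, and the excess depends only on the mean (2.6). Summing over the thresholds gives the first half of (1.2).

**Theorem 3.1 (Projected Average Theorem)** *Let $\delta\in[0,1]$, and let $p$ be a random element of $\widetilde{\mathcal P}$ with $\delta$-average $\widehat p$. Then for every $q\in\widetilde{\mathcal P}$, the following holds in $[0,\infty]$:*

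$$\langle D_\delta(p,q)\rangle=\langle D_\delta(p,\widehat p)\rangle+D_\delta(\widehat p,q). \tag{3.1}$$

***Proof:*** Fix a point of $Z$, so that $p$, $\widehat p$ and $q$ are numbers. By (2.6), the two quantities $\langle\ell(p/s)_+\rangle$ and $\langle\ell(p/s)_-\rangle$ have difference $\ell(\widehat p/s)$. If $c(s)$ denotes the smaller of them, then

$$\langle\ell(p/s)_\pm\rangle=c(s)+\ell(\widehat p/s)_\pm. \tag{3.2}$$

Integrate the version with the minus sign over $s<q$, the version with the plus sign over $s>q$, and add. By Lemma 2.1,

$$\langle d_\delta(p,q)\rangle=\int_0^\infty c(s)\,ds+d_\delta(\widehat p,q). \tag{3.3}$$

The choice $q=\widehat p$ shows that the integral of $c$ is $\langle d_\delta(p,\widehat p)\rangle$. Now integrate over $Z$. All the integrands are non-negative, so Tonelli's theorem justifies each change in the order of integration. □

**Corollary 3.2 (Ideal and restricted estimates)** *The $\delta$-average $\widehat p$ of the posterior minimises $E_\delta(\cdot|z)$ on $\widetilde{\mathcal P}$. If $E_\delta(\widehat p|z)<\infty$, it is the only minimiser, and on any model $\mathcal Q\subseteq\widetilde{\mathcal P}$ the minimisers of $E_\delta(\cdot|z)$ are exactly those of $D_\delta(\widehat p,\cdot)$.*

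***Proof:*** Apply (3.1) to the posterior and use the last statement of Lemma 2.1. □

If $E_\delta(\widehat p|z)=\infty$, every estimate has infinite error and the criterion does not distinguish between them.

**Example 3.1** For $r,q\in\mathcal P$ and $\lambda>0$, substitution in (2.1) and (2.2) gives

$$D_\delta(\lambda r,q)=d_\delta(\lambda,1)+\lambda^\delta D_\delta(r,q). \tag{3.4}$$

If $\widehat p\ne0$, write $\widehat p=\lambda r$. Then $q=r$ is optimal in $\mathcal P$. This is the renormalisation rule of [ZR95, Theorem 4.1].

# 4 Optimal Estimates within a Model

Given $q_0,q_1\in\widetilde{\mathcal P}$ and $0<t<1$, let $q_t$ be their $(1-\delta)$-average with weights $1-t$ and $t$. That is,

$$q_t^{1-\delta}=(1-t)q_0^{1-\delta}+tq_1^{1-\delta}\quad(\delta<1),\qquad q_t=q_0^{1-t}q_1^t\quad(\delta=1). \tag{4.1}$$

A set $\mathcal Q$ is *$(1-\delta)$-convex* if it contains every $q_t$ whenever it contains $q_0$ and $q_1$. A point of $\mathcal Q$ is an *inner point* if, for each $q_1\in\mathcal Q$, it equals $q_t$ for some $q_0\in\mathcal Q$ and some $t\in(0,1)$.

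Every point of a $(1-\delta)$-convex submanifold is an inner point. To see this, use the coordinates $q^{1-\delta}$ (or $\log q$), in which (4.1) is a straight segment. Near any of its points, a submanifold is a graph over a neighbourhood of that point in its tangent plane. By convexity every chord from the point is tangent, so the whole submanifold lies in this plane and contains that neighbourhood. Each chord can therefore be prolonged past the point. As usual, submanifolds have no boundary; Example 4.1 shows that (1.2) requires this.

Nothing else about submanifolds will be used, so we state the theorem for convex sets.

**Theorem 4.1 (Decomposition of errors)** *Let $\delta\in[0,1]$, and let $\mathcal Q\subseteq\widetilde{\mathcal P}$ be $(1-\delta)$-convex. Let $\widehat p$ be the $\delta$-average of the posterior, and let $\widehat q$ minimise $E_\delta(\cdot|z)$ on $\mathcal Q$. Then for every $q\in\mathcal Q$,*

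$$E_\delta(q|z)=E_\delta(\widehat p|z)+D_\delta(\widehat p,q)\ \ge\ E_\delta(\widehat p|z)+D_\delta(\widehat p,\widehat q)+D_\delta(\widehat q,q). \tag{4.2}$$

*Equality holds if $\widehat q$ is an inner point, and hence whenever $\mathcal Q$ is a submanifold.*

***Proof:*** The first equality is Theorem 3.1. Put $F:=D_\delta(\widehat p,\cdot)$. We may assume $E_\delta(\widehat q|z)=E_\delta(\widehat p|z)+F(\widehat q)<\infty$, since otherwise all members of (4.2) are infinite. Then $F(\widehat q)$ is finite and is the minimum of $F$ on $\mathcal Q$.

Apply Theorem 3.1 again, with index $1-\delta$, to the distribution with weights $1-t$ and $t$ on $q_0$ and $q_1$. In view of (2.3), it says that for every $r\in\widetilde{\mathcal P}$,

$$(1-t)D_\delta(r,q_0)+tD_\delta(r,q_1)=D_\delta(r,q_t)+(1-t)D_\delta(q_t,q_0)+tD_\delta(q_t,q_1). \tag{4.3}$$

*The inequality.* Take $r=\widehat p$, $q_0=\widehat q$ and $q_1=q$. Use $F(q_t)\ge F(\widehat q)$, subtract $(1-t)F(\widehat q)$, and divide by $t$:

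$$F(q)\ge F(\widehat q)+\int\Big(d_\delta(q_t,q)+\frac{1-t}{t}\,d_\delta(q_t,\widehat q)\Big). \tag{4.4}$$

As $t\to0$ the first term of the integrand tends to $d_\delta(\widehat q,q)$, except where $\delta=1$ and $q=0<\widehat q$. At such points $q_t=0$ and the second term tends to infinity. Fatou's lemma therefore gives

$$F(q)\ge F(\widehat q)+D_\delta(\widehat q,q),\qquad\forall q\in\mathcal Q. \tag{4.5}$$

*The equality.* If $\widehat q$ is an inner point, take instead $q_1=q$ and choose $q_0\in\mathcal Q$ and $t$ so that $q_t=\widehat q$. Add the inequalities (4.5) for $q_0$ and $q_1$ with weights $1-t$ and $t$. By (4.3) with $r=\widehat p$, the sum is an equality. Hence both inequalities are equalities, provided that $D_\delta(q_t,q_0)$ and $D_\delta(q_t,q_1)$ are finite.

They are finite because the left hand side of (4.3) is finite for some $r$. For $\delta>0$ take $r=0$, since $d_\delta(0,b)=b/\delta$. For $\delta=0$ take $r=q_0+q_1$, since $d_0(a,b)\le a$ when $b\le a$. □

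This establishes (1.2). The following examples concern its scope.

**Example 4.1** Let $Z$ be a single point and $\delta=1/2$, so that $D_\delta(p,q)=2(\sqrt p-\sqrt q)^2$. Let $\widehat p=1$. For $\mathcal Q=[4,9]$ we have $\widehat q=4$, and

$$D_\delta(1,9)=8>2+2=D_\delta(1,4)+D_\delta(4,9).$$

So equality can fail at a boundary point. For $\mathcal Q=(4,9)$ there is no optimal estimate at all. The existence of $\widehat q$ must therefore be a hypothesis, as it is implicitly in [ZR95, Theorem 7.1]. A sufficient condition is given in Appendix A.

**Example 4.2** Let $\delta=1$ and let the prior be on $\mathcal P$, so that $\widehat p\in\mathcal P$. Let $\mathcal Q\subseteq\mathcal P$ be an exponential family whose natural parameter ranges over an open convex set, such as the Gaussians with a fixed covariance. The cone $\{\lambda q:\lambda>0,\ q\in\mathcal Q\}$ is $0$-convex, and all its points are inner. By (2.3) and (3.4),

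$$D_1(\widehat p,\lambda q)=d_1(1,\lambda)+D_1(\widehat p,q).$$

An optimal estimate in $\mathcal Q$ is thus optimal in the cone, and (1.2) holds for the normalised family as well.

# 5 The Cross Term is Unnecessary

The standard short route to (1.2) starts from the law of cosines, which for $0<\delta<1$ reads

$$D_\delta(p,q)=D_\delta(p,r)+D_\delta(r,q)-\frac1{\delta(1-\delta)}\int(p^\delta-r^\delta)(q^{1-\delta}-r^{1-\delta}). \tag{5.1}$$

See [Kam26, Theorems 2.2 and 4.4], where it is credited to [ZR98]. The corresponding averaging argument for Bregman divergences is in [BGW05, Pfa25], and a Hilbert space version is in [TN26, Lemma 9]. The latter assumes a differentiable generator and finite expectations. Projection theorems for related divergences on general spaces are in [Csi75, Jen03, vEH14, KS16].

To reach the whole of (1.2) from (5.1), one has to supply four further things. The proof above dispenses with each of them.

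- **Positivity.** This is usually a separate argument, using Young's inequality and its logarithmic limit, with their cases of equality. Here it can be read off from (2.5).
- **The mean of the cross term.** This requires an interchange of signed integrals, and hence an integrability estimate. The terms of (3.2) are non-negative and need no estimate.
- **The cross term as a derivative.** One must show that it is the derivative of $D_\delta(\widehat p,q_t)$ at $t=0$, which means differentiating under the integral sign. Here Theorem 3.1 is reused, followed by Fatou's lemma.
- **The endpoints.** For $\delta\in\{0,1\}$, both (5.1) and the estimates must be replaced, and the cases in which the cross term is meaningless must be treated separately. The proof of Theorem 3.1 has no cases, and that of Theorem 4.1 has two pointwise checks.

**Example 5.1** The last difficulty already occurs on two points. Let $\delta=1$, let $p$ be $[1,0]$ or $[0,1]$ with equal probability, and let $q=[1,0]$. The cross term $\int(p-\widehat p)(\log q-\log\widehat p)$ takes the values $+\infty$ and $-\infty$ with equal probability, so it has no mean. The proof of Theorem 3.1 applies unchanged.

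If $Z$ is finite and all densities are strictly positive, the analytic difficulties disappear, and the route through (5.1) is about as short as ours. The simplification claimed here concerns the theorem in its full range.

The ingredients have the following history. Lemma 2.1 is an instance, in the coordinate $a^\delta$, of the mixture representation of Ehm, Gneiting, Jordan and Krüger [EGJK16]. They also noticed that the mixing measure treats a family of power losses without distinction of cases. The binary form of the representation is in [Sch89], and its use for expected losses and regrets is developed in [RW11].

For the Kullback-Leibler divergence, (4.3) is Topsøe's compensation identity, and its use to obtain (4.5) by semicontinuity follows [Top79]; see also [CM03]. The argument for equality at an inner point is from [Csi75]. A related identity is the Apollonius theorem of [KS16], and a similar mixing argument, for priors on a finite sample space, occurs in [Kam26, §5].

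What we have not seen elsewhere is the derivation of the exact identity (3.1) from (3.2), and the resulting proof of (1.2) for all $\delta$ at once. The two steps fit together because (3.1) is obtained without any condition on supports or on the finiteness of the divergences. It can therefore be applied a second time with nothing to verify.

# 6 Summary and Conclusions

The decomposition of errors of Zhu and Rohwer has been proved for every $\delta\in[0,1]$ on an arbitrary sample space with a $\sigma$-finite base measure. The argument can be summarised as follows:

- The divergence is the total cost of wrong answers to threshold questions.
- At each threshold, the expected cost is an unavoidable part plus a part determined by the $\delta$-average. This gives the ideal estimate.
- The same identity, for two points and the dual index, gives the projection inequality on any $(1-\delta)$-convex model.
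- At an inner point, two such inequalities add up to an identity, so both are equalities.

The manifold structure of the model serves only to ensure that segments can be prolonged past the optimal estimate.

# A Existence of the Projection

This appendix is not needed for (1.2). It shows that (4.3) also gives the existence of $\widehat q$ for closed models, by the Cauchy sequence argument of [Csi75]. Related results are in [CM03, Jen03, KS16].

**Theorem A.1** *Let $\mathcal Q\subseteq\widetilde{\mathcal P}$ be $(1-\delta)$-convex and closed in $L_1$. If $F:=D_\delta(\widehat p,\cdot)$ has a finite infimum $m$ on $\mathcal Q$, then it is attained at exactly one point.*

***Proof:*** We first check the known bound [KM10]

$$d_\delta(a,b)\ge(\sqrt a-\sqrt b)^2. \tag{A.1}$$

For $a,b>0$, the numerator of (2.1) is a concave function of $\delta$. It vanishes at $0$ and $1$, and equals $\frac12(\sqrt a-\sqrt b)^2$ at $\frac12$. It is therefore at least $\min(\delta,1-\delta)(\sqrt a-\sqrt b)^2$. This gives (A.1) for $0<\delta<1$, and the endpoints follow by taking limits. The case $ab=0$ is immediate from the definition.

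For $q,q'\in\mathcal Q$, apply (4.3) with $r=\widehat p$ and $t=1/2$. By (A.1) and the triangle inequality,

$$\|\sqrt q-\sqrt{q'}\|_2^2\le2\big(F(q)+F(q')-2m\big). \tag{A.2}$$

This proves uniqueness. It also shows that the square roots of a minimising sequence converge in $L_2$. The sequence itself then converges in $L_1$ to some $\widehat q\in\mathcal Q$, and a subsequence converges almost everywhere. Since $d_\delta(a,\cdot)$ is lower semicontinuous, Fatou's lemma gives $F(\widehat q)\le m$. □
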